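\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[boxed]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\km}{\mathrm{km}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Clustering Axioms Without Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-means optimum does not always obey Kleinberg's consistency axiom. K{\l}opotek showed that it does when the clusters are separated by very wide gaps, and gave randomized algorithms for such data. We remove the gap assumption. We construct a deterministic clustering function, computable in time $n^{O(k)}$, which returns the exact $k$-means optimum on \emph{every} Euclidean dataset at which $k$-means obeys the consistency axiom, in any dimension. It also returns the optimum on every consistency transformation of such a dataset, Euclidean or not. On this domain the function is scale-invariant, $k$-rich and consistent in Kleinberg's original sense. No clusterability criterion that makes $k$-means consistent can admit more Euclidean datasets. For arbitrary metrics the same holds in time $n^{O(k\log n)}$. The task becomes NP-hard if $k$ is unbounded, and it is NP-hard for $k=2$ if the triangle inequality is dropped.
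\end{abstract}

\section{Introduction}

Suppose that a dataset has been clustered, and that afterwards some distances inside clusters are shortened and some distances between clusters are lengthened. Kleinberg's consistency axiom \cite{Kleinberg} demands that the clustering stay the same. The partition minimizing the $k$-means cost can fail this test.

K{\l}opotek \cite{Wide} attributed the failure to data that are not clusterable. He proved that $k$-means is consistent if all distances between clusters exceed $\sqrt{2Q}$, where $Q$ is the cost of the whole clustering. His theorem for fixed $k$ states that in Euclidean space, and for transformations that stay there, such clusterings are detected with high probability by a scale-invariant, $k$-rich and consistent function. The required gaps grow with the size of the dataset, and he asked whether they can be reduced.

We do not look for a better threshold. We take all datasets at which $k$-means is consistent, a class that contains the datasets admitted by any valid threshold. The difficulty then lies in finding the clustering. Euclidean $k$-means is NP-hard already for $k=2$ \cite{Aloise}, and the class contains data whose gaps tend to zero. Moreover, a consistent function must recognize the clustering after a transformation has destroyed the Euclidean structure.

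Section~\ref{sec:prev} fixes the notation and reviews related work. Section~\ref{sec:margin} shows that consistency forces a certain margin, but no wide gap. Section~\ref{sec:grow} shows that this margin suffices for exact recovery. Section~\ref{sec:limits} examines which of the remaining assumptions are needed, and Section~\ref{sec:concl} lists open questions.

The main contribution is Theorem~\ref{thm:main}. It extends the fixed-$k$ theorems of \cite{Wide} from wide gaps to the largest possible class of Euclidean datasets, allows all of Kleinberg's transformations, and uses no randomness. The price is a running time that is polynomial only for fixed $k$. By Theorem~\ref{thm:hardk}, time polynomial in both $n$ and $k$ is impossible on this class unless $\mathrm P=\mathrm{NP}$.

\section{Previous Work}\label{sec:prev}

Let $S=\{1,\dots,n\}$ and $2\le k\le n$. A \emph{pseudo-distance} is a symmetric function $d$ on $S\times S$ that is zero on the diagonal and positive elsewhere. It is a \emph{metric} if it obeys the triangle inequality, and \emph{Euclidean} if it is realized by points of a Euclidean space of some dimension. We always write $D=d^2$ and $D'=(d')^2$. A \emph{$k$-partition} divides $S$ into $k$ non-empty clusters. The $k$-means cost is
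\[
Q(C,d)=\frac1{|C|}\sum_{\{x,y\}\subseteq C}D(x,y),\qquad
Q(\Gamma,d)=\sum_{C\in\Gamma}Q(C,d).
\]
For Euclidean $d$ this is the sum of squared distances to the centroids. Let $\km_k(d)$ be the $k$-partition of least cost, with ties broken by a fixed lexicographic order. Running time counts arithmetic operations and comparisons on the entries of $D$.

A pseudo-distance $d'$ is a \emph{$\Gamma$-transformation} of $d$ if $d'\le d$ inside the clusters of $\Gamma$ and $d'\ge d$ between them. A clustering function $f$ is
\begin{itemize}
\item \emph{consistent at $d$} if $f(d')=f(d)$ for every $f(d)$-transformation $d'$ of $d$;
\item \emph{scale-invariant} if $f(\alpha d)=f(d)$ for all $d$ and all $\alpha>0$;
\item \emph{rich} (\emph{$k$-rich}) if every partition (every $k$-partition) is a value of $f$.
\end{itemize}
Kleinberg \cite{Kleinberg} proved that no function is rich, scale-invariant and everywhere consistent. Later work avoids the contradiction by changing the axioms or their subject. Ben-David and Ackerman \cite{BA} axiomatize quality measures. Cohen-Addad et al.\ \cite{CKM} require consistency only when the appropriate number of clusters is unchanged. K{\l}opotek and K{\l}opotek \cite{KK} restrict the transformations, and Kuroda et al.\ \cite{Kuroda} pass to hierarchies.

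The closest work is \cite{Wide}, which restricts the data. Let $\sigma$ be the least distance between distinct points. The separation conditions of \cite{Wide} can be written as
\begin{equation}\label{eq:wide}
D(x,y)>2Q(\Gamma,d)-(n-k-1)\gamma\quad\text{for $x,y$ in different clusters of $\Gamma$}.
\end{equation}
The choice $\gamma=0$ gives \emph{variational} and $\gamma=\sigma^2$ gives \emph{residual} $k$-separability. The latter is paired with \emph{lower-bounded consistency}, which admits only transformations creating no distance below $\sigma$. That paper also treats automatic selection of $k$ under a further weakening of consistency. Recent separation thresholds for the optimality of a given partition, for clusters lying in disjoint balls, are due to Li and Cao \cite{LiCao}.

The idea that stability of an optimum can make it computable is due to Bilu and Linial \cite{BL}. Angelidakis et al.\ \cite{AMM} solve clustering instances that resist all perturbations by a factor of 2. Dutta et al.\ \cite{DVW} solve $\epsilon$-additively stable Euclidean 2-means in time $n^{\mathrm{poly}(1/\epsilon)}$ by enumerating small weighted sets of points. Deshpande et al.\ \cite{DLS} treat balanced clusterings in which each point is $\alpha$ times closer to its own centroid than to any other, in time exponential in $\mathrm{poly}(k/(\alpha-1))$. These bounds are not polynomial on our class, where $\epsilon$ and $\alpha-1$ can be $O(1/n)$. They also do not apply to non-metric transformations of the data.

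Several of our tools are borrowed. Listing candidate clusterings by comparing average distances to guessed samples goes back to Balcan et al.\ \cite{BBV}, whose margin is measured against the whole range of similarities. Margins derived from moving one point occur in the analysis of Hartigan's method \cite{TV}. Theorem~\ref{thm:sparse} combines sensitivity sampling \cite{LS} with the usual variance bound for a sample mean \cite{IKI}. Kleinberg's transformations play the role of the monotone adversary of Feige and Kilian \cite{FK}.

\section{Margin Cluster Separation}\label{sec:margin}

\begin{definition}
A pseudo-distance $d$ is \emph{$k$-consistent} if $\km_k$ is consistent at $d$. The class $\mathcal E_k$ consists of all $\km_k(d)$-transformations of all $k$-consistent Euclidean distances $d$. The class $\mathcal M_k$ is defined in the same way from $k$-consistent metrics.
\end{definition}

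Any criterion that guarantees consistency of $k$-means can admit only $k$-consistent data. Hence the Euclidean datasets it admits, and all their transformations, belong to $\mathcal E_k$. Members of $\mathcal E_k$ need not be metrics.

For a cluster $C$ and any $x\in S$ put
\[
g_C(x)=\frac1{|C|}\sum_{y\in C}D(x,y),\qquad v_C=\frac{Q(C,d)}{|C|}.
\]
In the Euclidean case $v_C$ is the variance of $C$, and $g_C(x)=\|x-\mu_C\|^2+v_C$, where $\mu_C$ is the centroid.

\begin{definition}
A partition $\Gamma$ is a \emph{margin separation} under $d$ if
\begin{equation}\label{eq:margin}
g_B(x)\ge g_A(x)+v_B
\end{equation}
for all distinct $A,B\in\Gamma$ with $|A|\ge2$ and all $x\in A$.
\end{definition}

For Euclidean data, (\ref{eq:margin}) reads $\|x-\mu_B\|^2\ge\|x-\mu_A\|^2+v_A$. In \cite{Wide} clusterability implies consistency. The next theorem goes in the opposite direction.

\begin{theorem}\label{thm:margin}
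If $d$ is $k$-consistent, then $\km_k(d)$ is a margin separation under $d$.
\end{theorem}
\begin{proof}
Take $A,B,x$ as in the definition and let $b=|B|$. Obtain $d_\lambda$ by multiplying the distances inside $A\setminus\{x\}$ by $\lambda\in(0,1)$. As $\lambda\to0$, we have $Q(A,d_\lambda)\to g_A(x)$ and $Q(A\setminus\{x\},d_\lambda)\to0$. For every $\lambda$,
\[
Q(B\cup\{x\},d_\lambda)-Q(B,d_\lambda)=\frac{b^2v_B+b\,g_B(x)}{b+1}-bv_B=\frac b{b+1}\bigl(g_B(x)-v_B\bigr).
\]
By consistency, moving $x$ from $A$ to $B$ cannot lower the cost under $d_\lambda$. In the limit, $\frac b{b+1}(g_B(x)-v_B)\ge g_A(x)>0$, which implies (\ref{eq:margin}).
\end{proof}

For examples we need a sufficient condition. Put $X_\Gamma(x,y)=1/|C|$ if $x,y$ lie in one cluster $C\in\Gamma$, and $X_\Gamma(x,y)=0$ otherwise. Fix a $k$-partition $\Gamma$. Call an unordered pair \emph{inner} if it lies in a cluster of $\Gamma$, and \emph{outer} otherwise. For a $k$-partition $\Gamma'$ let
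\[
\Phi(\Gamma')=\sum_{\text{outer}}X_{\Gamma'}D-\sum_{\text{inner}}\max(X_\Gamma-X_{\Gamma'},0)\,D .
\]
The second sum is at most $Q(\Gamma,d)$. If all clusters of $\Gamma$ and $\Gamma'$ have one common size, then $\Phi(\Gamma')=Q(\Gamma',d)-Q(\Gamma,d)$.

\begin{theorem}\label{thm:test}
Suppose that $\Phi(\Gamma')\ge0$ for all $\Gamma'$, and that $\Gamma$ is lexicographically first among the partitions with $\Phi=0$. Then $\km_k(d)=\Gamma$ and $d$ is $k$-consistent.
\end{theorem}
\begin{proof}
For every $\Gamma$-transformation $d'$, including $d$ itself, a termwise comparison gives
$Q(\Gamma',d')-Q(\Gamma,d')=\sum(X_{\Gamma'}-X_\Gamma)D'\ge\Phi(\Gamma')$.
So $\Gamma$ is optimal under $d'$, and every optimal partition has $\Phi=0$.
\end{proof}

\begin{theorem}\label{thm:nogap}
For every integer $a\ge6$ there is a $2$-consistent set of $n=2a+2$ points on a line whose optimal clusters have diameters above $1/2$, have total cost above $1$, and lie at distance $2/a$ from each other.
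\end{theorem}
\begin{proof}
Put $\delta=1/a$. Let one cluster of $\Gamma$ consist of $-\delta$ and $a$ copies of $-1$, and the other of $\delta$ and $a$ copies of $1$. Then $Q(\Gamma,d)=2a(1-\delta)^2/(a+1)\in(1,2)$. We show that $\Phi(\Gamma')>0$ for all $\Gamma'\ne\Gamma$.

Suppose that a cluster of $\Gamma'$ has $p\ge1$ copies of $-1$ and $q\ge1$ copies of $1$. Passing to the other cluster if necessary, we may assume $\max(p,q)\ge3$. Then the first sum in $\Phi$ is at least $4pq/(p+q+2)\ge2$, so $\Phi>0$.

Otherwise $\Gamma'$ differs from $\Gamma$ only at $\pm\delta$. If these two points are exchanged, then $\Phi=2a((1+\delta)^2-(1-\delta)^2)/(a+1)>0$. If just one of them is moved, then
\begin{align*}
\Phi&\ge\frac{a(1+\delta)^2}{a+2}-a(1-\delta)^2\Bigl(\frac2{a+1}-\frac1{a+2}\Bigr)\\
&=\frac{a(1-\delta)^2}{a+2}\Bigl(\Bigl(\frac{a+1}{a-1}\Bigr)^2-\frac{a+3}{a+1}\Bigr)>0 .
\end{align*}
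These finitely many strict inequalities survive a small displacement that makes the copies distinct. Theorem~\ref{thm:test} then applies.
\end{proof}

In this example the gap is a vanishing fraction of $\sqrt Q$, of the cluster diameters, and even of the standard deviations. The two central points are only $1+O(1/n)$ times closer to their own centroid than to the other one, and single linkage puts them together.

\section{Cluster Growing}\label{sec:grow}

We now recover a margin separation under a metric $d$ when only a transformation $d'$ is given. There are two obstacles. First, $d$ is hidden. We deal with this by using only non-negative combinations of squared distances to true members of a cluster, since a transformation can change these only in our favour. Second, the margin does not grow with the distance of a point from its cluster, so remote points need increasingly precise estimates. We therefore grow each cluster from the inside. Its known part enters the estimate exactly, and its unknown part is represented by a small weighted set. The key fact is that this set has to be replaced only a constant number of times.

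Throughout, $g_C$ and $v_C$ refer to the hidden metric $d$. When one cluster $C$ with $m\ge2$ points is fixed, we drop the index and call $g(H)=\sum_{y\in H}g(y)$ the \emph{mass} of $H\subseteq C$. Note that $v>0$ and $g(C)=2mv$.

Averaging $D(x,y)\le2D(x,z)+2D(z,y)$ over $z\in C$ gives $D(x,y)\le2g(x)+2g(y)$. Averaging it over $x,y\in C$ instead gives $2v\le4g(z)$. Hence, for all $x,y\in S$,
\begin{align}
g(x)&\ge v/2,\label{eq:low}\\
D(x,y)&\le2g(y)\bigl(1+g(x)/t\bigr)\quad\text{whenever }0<t\le g(y).\label{eq:dom}
\end{align}
Fix $\eps=1/100$. Put $s=10^4$ in the Euclidean case and $s=\lceil5000\ln(4n)\rceil$ in the metric case.

\begin{theorem}\label{thm:sparse}
Let $\emptyset\ne H\subseteq C$ and $t=\min_{y\in H}g(y)$. There is a function $w:S\to\{0,\eps,2\eps,\dots\}$, supported on at most $s$ points of $H$ and with sum at most $4m$, such that for all $x\in S$
\[
\Bigl|\sum_yw(y)D(x,y)-\sum_{y\in H}D(x,y)\Bigr|\le8\eps mv\bigl(1+g(x)/t\bigr).
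\]
\end{theorem}
\begin{proof}
Draw $Y,Y_1,\dots,Y_s$ independently from $H$ with probabilities $g(y)/g(H)$. By (\ref{eq:dom}), the functions
\[
\varphi_x(y)=\frac{D(x,y)}{2g(y)(1+g(x)/t)}
\]
map $H$ into $[0,1]$. We claim that some outcome satisfies
\begin{equation}\label{eq:sample}
\Bigl|\frac1s\sum_{l=1}^s\varphi_x(Y_l)-\mathbb E\varphi_x(Y)\Bigr|\le\eps\quad\text{for all }x\in S.
\end{equation}
In the metric case, Hoeffding's inequality bounds the probability of failure for one $x$ by $2e^{-2s\eps^2}\le1/(2n)$. A union bound proves the claim.

In the Euclidean case, place the origin at $\mu_C$, so that $g(x)=\|x\|^2+v$. Then $\varphi_x(y)=\langle\psi_x,\chi_y\rangle$, where
\[
\psi_x=\frac{\bigl(\|x\|^2/t,\ -\sqrt{2/t}\;x,\ 1\bigr)}{1+g(x)/t},\qquad
\chi_y=\frac{\bigl(t,\ \sqrt{2t}\;y,\ \|y\|^2\bigr)}{2g(y)} .
\]
The numerators have norms $1+\|x\|^2/t$ and $t+\|y\|^2$. So $\|\psi_x\|\le1$ for $x\in S$ and $\|\chi_y\|\le1$ for $y\in H$. By independence, $\mathbb E\|\frac1s\sum_l\chi_{Y_l}-\mathbb E\chi_Y\|^2\le1/s=\eps^2$. An outcome for which this norm is at most $\eps$ satisfies (\ref{eq:sample}) by the Cauchy--Schwarz inequality.

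Fix an outcome satisfying (\ref{eq:sample}). Let $w_0$ give each $Y_l$ the weight $g(H)/(s\,g(Y_l))$, adding the weights of repeated points. By (\ref{eq:low}) the total weight is at most $2g(H)/v\le4m$. Multiplying (\ref{eq:sample}) by $2g(H)(1+g(x)/t)$ shows that $w_0$ has error at most $4\eps mv(1+g(x)/t)$. Obtain $w$ by rounding $w_0$ down to multiples of $\eps$. By (\ref{eq:dom}), this adds an error of at most $\eps\sum_{y\in H}D(x,y)\le4\eps mv(1+g(x)/t)$.
\end{proof}

The algorithm cannot compute these weights, so it tries all possibilities.

\begin{definition}
Let $W$ be the set of functions $w:S\to\{0,\eps,2\eps,\dots\}$ with at most $s$ non-zero values and with sum at most $4n$. For the input $d'$ let
\[
\Theta=\{0\}\cup\{2^pD'(x,y):\ x\ne y,\ p\in\mathbb Z,\ 1/(4n^2)\le2^p\le5\}.
\]
A \emph{plan} specifies, for each $j=1,\dots,k$, a seed $z_j\in S$, a size $n_j\ge1$, an offset $\theta_j\in\Theta$, and a sequence $w_j^1,\dots,w_j^{n-k}\in W$ that changes its value at most $200$ times. The seeds are distinct and the sizes sum to $n$.
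\end{definition}

\begin{algorithm}[ht]
\KwData{a pseudo-distance $d'$ on $S$, the number $k$, the parameter $s$}
\KwResult{a $k$-partition $F_k(d')$}
Start a list with the partition obtained by running single linkage until $k$ clusters remain\;
\ForEach{plan}{
 $K_j\leftarrow\{z_j\}$ for $j=1,\dots,k$\;
 \For{$r\leftarrow1$ \KwTo $n-k$}{
  Among unassigned $x$ and indices $j$ with $|K_j|<n_j$, choose the pair minimizing
  $\mathrm{score}_j(x)=\frac1{n_j}\bigl(\sum_{y\in K_j}D'(x,y)+\sum_yw_j^r(y)D'(x,y)\bigr)-\theta_j$\;
  Add $x$ to $K_j$\;
 }
 Append $\{K_1,\dots,K_k\}$ to the list\;
}
\Return the listed partition of least cost under $d'$\;
\caption{Cluster growing. All ties are broken lexicographically.}\label{alg}
\end{algorithm}

We have $|\Theta|=O(n^2\log n)$ and $|W|\le(n(400n+1))^s$. For each $j$ there are at most $(n|W|)^{201}$ admissible sequences. Thus Algorithm~\ref{alg} runs in time $n^{O(ks)}$.

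\begin{theorem}\label{thm:list}
Let $\Gamma=\{C_1,\dots,C_k\}$ be a margin separation under a Euclidean distance or a metric $d$, and let $s$ be chosen accordingly. On every $\Gamma$-transformation $d'$ of $d$, Algorithm~\ref{alg} lists $\Gamma$.
\end{theorem}
\begin{proof}
Write $g_j,v_j$ for $g_{C_j},v_{C_j}$. We construct a plan under which $K_j\subseteq C_j$ holds at every step. Choose any $z_j\in C_j$ and put $n_j=|C_j|$. Call $j$ \emph{active} while $|K_j|<n_j$. Singleton clusters are never active, and we give them zero offsets and weights.

\emph{Choice of offsets.} For $n_j\ge2$, let $M_j$ be the largest value of $D'$ inside $C_j$. If $v_j\ge10M_j$, put $\theta_j=0$. Otherwise choose an integer $p$ with
\[
\theta_j=2^pM_j\in[v_j/4,\,v_j/2].
\]
Here $2^p<5$. Also $M_j\le\sum_{\{x,y\}\subseteq C_j}D(x,y)\le n^2v_j$, so $2^p\ge1/(4n^2)$. In both cases $\theta_j\in\Theta$ and $\theta_j\le v_j/2$.

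\emph{Choice of weights.} The state before step $r$ depends only on the weights of earlier steps. We may therefore define the weights along the run, assuming inductively that all earlier assignments were correct. Fix an active $j$, drop the index, and write $m=n_j$.

The steps are divided into \emph{phases}, separately for each cluster. The first phase starts at step 1. A new phase starts at a step if the points added to $K$ since the start of the current phase have mass greater than $\eps mv$. Since $g(C)=2mv$, this happens fewer than $200$ times.

At the start of a phase, sort $C\setminus K$ by increasing $g$. Let $L$ be the longest initial segment of mass at most $\eps mv$, possibly empty, and let $H$ be the rest. Throughout the phase use the function $w$ that Theorem~\ref{thm:sparse} gives for $H$, or $w=0$ if $H$ is empty. Once the cluster is inactive, keep $w$ unchanged. This defines an admissible sequence.

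\emph{Accuracy during a phase.} Consider any step of the phase at which the cluster is active. Put
\[
t=\min_{y\in C\setminus K}g(y),\qquad
\hat g(x)=\frac1m\Bigl(\sum_{y\in K}D(x,y)+\sum_yw(y)D(x,y)\Bigr).
\]
We claim that
\begin{equation}\label{eq:acc}
|\hat g(x)-g(x)|\le\frac v{10}\bigl(1+g(x)/t\bigr)\quad\text{for all }x\in S.
\end{equation}
Let $N$ be the set of points added to $K$ so far in this phase, so that $g(N)\le\eps mv$. If $H$ is non-empty, let $y_0$ be its first point. The set $L\cup\{y_0\}$ has mass greater than $\eps mv$, so one of its points is still unassigned. Hence $t\le g(y_0)=\min_Hg$. By Theorem~\ref{thm:sparse}, replacing $w$ with the indicator $\mathbf1_H$ changes $\hat g(x)$ by at most $8\eps v(1+g(x)/t)$. Next,
\[
\mathbf1_K+\mathbf1_H-\mathbf1_C=\mathbf1_{H\cap N}-\mathbf1_{L\setminus N}.
\]
Each of the sets $H\cap N$ and $L\setminus N$ has mass at most $\eps mv$ and consists of points with $g\ge t$. By (\ref{eq:dom}), the sum of $D(x,y)/m$ over either set lies between $0$ and $2\eps v(1+g(x)/t)$. So the two sums differ by at most this amount. As $8\eps+2\eps=1/10$, we obtain (\ref{eq:acc}).

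\emph{The next assignment is correct.} Restore the indices, and let $\tau$ be the least $t_j$ over active $j$. We show that some correct pair has score at most $\tau$, while every incorrect pair has score greater than $\tau$.

Choose an unassigned $x^*\in C_i$ with $g_i(x^*)=t_i=\tau$. Both $K_i$ and the support of $w_i$ lie in $C_i$, where $D'\le D$. If $\theta_i\ge v_i/4$, then (\ref{eq:acc}) gives
\[
\mathrm{score}_i(x^*)\le\hat g_i(x^*)-\theta_i\le\tau+v_i/5-v_i/4<\tau .
\]
Otherwise $\theta_i=0$ and $v_i\ge10M_i$. Since $|K_i|+\sum_yw_i(y)\le5n_i$, we then have $\mathrm{score}_i(x^*)\le5M_i\le v_i/2\le\tau$, by (\ref{eq:low}).

Now let $x\in C_l$ be unassigned and let $j\ne l$ be active. Then $|C_l|\ge2$, and (\ref{eq:margin}) gives $g_j(x)\ge g_l(x)+v_j\ge\tau+v_j$. By (\ref{eq:low}) we have $v_j\le2t_j$. Therefore $u\mapsto u-\frac{v_j}{10}(1+u/t_j)$ is increasing, and $(\tau+v_j)/t_j\le3$. Since $D'\ge D$ between $x$ and $C_j$, inequality (\ref{eq:acc}) yields
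\[
\mathrm{score}_j(x)\ge\hat g_j(x)-\theta_j\ge\tau+v_j-\frac{4v_j}{10}-\frac{v_j}2>\tau .
\]
So the chosen pair is correct. After $n-k$ steps, $K_j=C_j$ for all $j$.
\end{proof}

The single linkage candidate is included so that the function also covers the separable pseudo-distances of \cite{Wide}. The optimality part of the next theorem is from that paper.

\begin{theorem}\label{thm:wide}
If a $k$-partition $\Gamma$ satisfies (\ref{eq:wide}) with some $\gamma\in[0,\sigma^2]$, then $F_k(d)=\km_k(d)=\Gamma$.
\end{theorem}
\begin{proof}
Replace $D$ by $E=D-\gamma\ge0$ on pairs of distinct points. This lowers the cost of every $k$-partition by $(n-k)\gamma/2$. If $R$ is the new cost of $\Gamma$, then (\ref{eq:wide}) says that $E>2R$ on outer pairs. Any other $k$-partition has a cluster, of size $p\ge2$ say, that meets two clusters of $\Gamma$. It contains at least $p-1$ outer pairs, so its cost exceeds $2R(p-1)/p\ge R$. Thus $\Gamma$ is the unique optimum.

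By averaging, each $C\in\Gamma$ has a point $z$ with $\sum_{y\in C\setminus\{z\}}E(y,z)\le2R$. Hence the clusters are exactly the components of the graph of pairs with $E\le2R$, and single linkage finds them.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
With $s=10^4$, Algorithm~\ref{alg} computes deterministically, in time $n^{O(k)}$, a function $F_k$ on all pseudo-distances with the following properties.
\begin{enumerate}
\item $F_k=\km_k$ on $\mathcal E_k$. In particular, this holds for every Euclidean dataset at which $k$-means is consistent.
\item $F_k$ is consistent at every member of $\mathcal E_k$, with no restriction on the transformations.
\item $F_k$ is scale-invariant, and its restriction to $\mathcal E_k$ is $k$-rich.
\item $F_k=\km_k$ on all variationally and all residually $k$-separable pseudo-distances. It is consistent at the former and lower-bounded consistent at the latter.
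\end{enumerate}
With $s=\lceil5000\ln(4n)\rceil$, the same holds with $\mathcal M_k$ in place of $\mathcal E_k$, in time $n^{O(k\log n)}$.
\end{theorem}
\begin{proof}
Let $d$ be a $k$-consistent Euclidean distance (or metric), let $\Gamma=\km_k(d)$, and let $d'$ be a $\Gamma$-transformation of $d$. By Theorems~\ref{thm:margin} and~\ref{thm:list}, the algorithm lists $\Gamma$ on input $d'$. Since $\km_k(d')=\Gamma$, it returns $\Gamma$. This proves 1. A $\Gamma$-transformation of $d'$ is also a $\Gamma$-transformation of $d$, which proves 2.

Condition (\ref{eq:wide}) with a fixed $\gamma$ is preserved by $\Gamma$-transformations. The requirement $\gamma\le\sigma^2$ is preserved if $\gamma=0$ or if the transformation is lower-bounded. So 4 follows from Theorem~\ref{thm:wide}.

Scaling the input by $\alpha$ multiplies all offsets, scores and costs by $\alpha^2$ and changes no comparison. Finally, given a $k$-partition $\Gamma$, place its clusters in unit intervals of a line, more than $\sqrt n$ apart. Then $Q(\Gamma,d)\le n/2$, so (\ref{eq:wide}) holds with $\gamma=0$ for $d$ and all its $\Gamma$-transformations. By Theorem~\ref{thm:wide}, $d\in\mathcal E_k$ and $F_k(d)=\Gamma$. This proves 3.
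\end{proof}

\section{Beyond Metric Data and Fixed $k$}\label{sec:limits}

We now ask whether the assumptions of Theorem~\ref{thm:main} can be relaxed. Both reductions below start from \emph{positive one-in-three satisfiability}, which is NP-complete \cite[problem LO4]{GJ}. Its input is a family of clauses, each a set of three variables. The question is whether some assignment makes exactly one variable true in each clause. We assume that every variable occurs.

The first reduction shows that the bound on $k$ is needed. It represents points by incidence vectors, as in \cite{ACKS}.

\begin{theorem}\label{thm:hardk}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given $k$ and a $k$-consistent Euclidean $d$, computes $\km_k(d)$.
\end{theorem}
\begin{proof}
\emph{A system of triples.} Replace each clause by six copies. Each variable $u$ now has $3m$ occurrences for some $m\ge2$. Let $G_u$ be a $2m$-cycle with opposite vertices joined. It is a connected simple cubic graph with $3m$ edges. Match these edges bijectively with the occurrences of $u$.

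The points of $S$ are the clause copies and the \emph{flags}, that is, the incident vertex--edge pairs of the graphs $G_u$. Each vertex gives a triple consisting of its three flags. Each edge gives a triple consisting of its two flags and its clause copy. By connectivity, the flags of $G_u$ are covered exactly once in just two ways: by all its edge triples ($u$ is true) or by all its vertex triples ($u$ is false). So $S$ has an exact cover by triples if and only if the formula is satisfiable.

The point--triple incidence graph has no cycle shorter than 12. Indeed, a cycle avoiding the clauses is four times as long as a cycle of some $G_u$. A cycle through a clause visits two different graphs $G_u$, so it contains at least two clauses. Between consecutive clauses it joins two different edge triples of one $G_u$, and so takes at least six steps.

Let $G$ be the graph on $S$ joining points that share a triple. That triple is unique, by the previous paragraph. Consider a cycle of length at most four in $G$. Its points and the triples carrying its edges span a forest in the incidence graph. If consecutive edges $xy,yz$ came from different triples, this forest would contain a path from $x$ to $z$ through $y$, and also a walk from $x$ to $z$ avoiding $y$. This is impossible, so the cycle lies in one triple. Thus the triangles of $G$ are exactly the triples, and $G$ has no 4-cycle.

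\emph{The distances.} Map each point to the indicator vector of the triples containing it. A clause lies in three triples and a flag in two, so give each flag one more private coordinate equal to 1. Then $D=4$ on the edges of $G$, and $D=6$ on all other pairs. We may assume that 3 divides $n$, since otherwise there is no exact cover. Put $k=n/3$.

\emph{Consistency.} Suppose that an exact cover exists, and let $\Gamma$ be the lexicographically first one. Its cost is $4k$. For any $k$-partition $\Gamma'$ we have $\Phi(\Gamma')=\sum_{P\in\Gamma'}h(P)-4k$, where, with $p=|P|$,
\[
h(P)=\frac1p\sum_{\text{outer pairs in }P}D+\min\Bigl(\frac1p,\frac13\Bigr)\sum_{\text{inner pairs in }P}D .
\]
We claim that $h(P)\ge8p/3-4$, strictly if $p\ge4$. For $p=1,2,3$ we have $h(P)\ge0,\ 4/3,\ 4$ respectively. For $p=3$, equality holds exactly when $P$ is a triple.

For $p\ge4$ we have $h(P)=3(p-1)-\rho$, where $\rho$ is the average degree of $G[P]$. Two vertices have at most one common neighbour, so counting paths of length two and using convexity gives $\rho(\rho-1)\le p-1$. If $\rho\ge p/3+1$, this would imply $(p-3)^2\le0$. Hence $\rho<p/3+1$, which proves the claim.

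Summing over $P$ gives $\Phi(\Gamma')\ge0$. Equality forces all sizes to be at most 3, hence equal to 3, and then $\Gamma'$ is an exact cover. By Theorem~\ref{thm:test}, $d$ is $k$-consistent and $\km_k(d)=\Gamma$. We can therefore decide satisfiability by running the supposed algorithm for its allotted time and checking whether it outputs an exact cover.
\end{proof}

The second reduction shows that consistency alone does not make the optimum computable, even for $k=2$.

\begin{theorem}\label{thm:hard2}
Unless $\mathrm P=\mathrm{NP}$, $\km_2$ cannot be computed in polynomial time from the matrix $D$ on either of the following classes:
\begin{enumerate}
\item the $2$-consistent pseudo-distances;
\item the Euclidean distances at which $\km_2$ is lower-bounded consistent.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a formula with $q$ clauses. Add one new variable $u_0$ to all clauses, turning them into quadruples, and let $m$ be the resulting number of variables. Use two points $u,\bar u$ for each variable, so that $n=2m$. Put $D(u,\bar u)=\Lambda=n(m+6q)$. For every other pair, let $D$ be one plus the number of quadruples containing it.

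Call a 2-partition \emph{proper} if it separates each $u$ from $\bar u$. A proper partition has two clusters of size $m$ and costs $m-1+T/m$, where $T\le6q$ counts the unseparated pairs over all quadruples. An improper partition costs at least $\Lambda/n=m+6q$, which is more. So $\Gamma=\km_2(d)$ is proper.

A quadruple contributes at least 2 to $T$, with equality exactly when it is split evenly. Read the variables on the side of $u_0$ as true. Then the formula is satisfiable if and only if $\Gamma$ has $T=2q$.

For improper $\Gamma'$ we have $\Phi(\Gamma')\ge\Lambda/n-Q(\Gamma,d)>0$. For proper $\Gamma'$ all sizes agree, so $\Phi(\Gamma')=Q(\Gamma',d)-Q(\Gamma,d)$. By Theorem~\ref{thm:test}, $d$ is 2-consistent. This proves part 1.

For part 2 we use the constant shift of Lingoes \cite{Lingoes}. Obtain $\tilde D$ by adding $\Delta=n\Lambda$ to all off-diagonal entries of $D$. For every vector $z$ with zero sum, $z^T\tilde Dz=z^TDz-\Delta\|z\|^2\le0$. This is the classical criterion for $\tilde D$ to consist of squared Euclidean distances. The shift raises the costs of all 2-partitions equally. A lower-bounded $\Gamma$-transformation of the shifted data has all squared distances above $\Delta$, and subtracting $\Delta$ turns it into a $\Gamma$-transformation of $d$. Hence $\km_2$ returns $\Gamma$ on it.
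\end{proof}

Finally, $k$-richness cannot be enlarged by even one partition while consistency keeps its original form. This is Kleinberg's antichain argument \cite{Kleinberg}, which also works on a restricted domain. Let $f$ be scale-invariant and consistent on a class closed under scaling and under $f(d)$-transformations. Suppose that $f(d_0)=\Gamma_0$ refines $f(d_1)=\Gamma_1$. Rescale so that $d_0\le1\le d_1$ on distinct points. Let $d$ equal $1/\lambda$ inside the clusters of $\Gamma_0$, equal $1$ on the other pairs inside the clusters of $\Gamma_1$, and equal $\lambda$ elsewhere. For large $\lambda$, this $d$ is a $\Gamma_i$-transformation of $d_i$ for both $i$, so $\Gamma_0=\Gamma_1$. Every partition refines or is refined by a $k$-partition. So if $f$ is $k$-rich on the class, it returns only $k$-partitions there.

\section{Conclusions}\label{sec:concl}

For fixed $k$, no separate clusterability assumption is needed to reconcile efficient Euclidean $k$-means with Kleinberg's framework. Wherever the optimum obeys the consistency axiom, it can be found in polynomial time, and it can be found again after any consistency transformation. Unless $\mathrm P=\mathrm{NP}$, this does not extend to unbounded $k$, to arbitrary pseudo-distances, or to all data satisfying only the lower-bounded axiom.

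The result is theoretical, as the constant in the exponent is large. The function does not certify that its input belongs to $\mathcal E_k$. It also takes $k$ as given, so the variants in \cite{Wide} that select $k$ under a weakened axiom are outside its scope. We leave open whether time $c(k)\,n^{O(1)}$ is achievable on $\mathcal E_k$ for some function $c$, and whether polynomial time for fixed $k$ is achievable on $\mathcal M_k$.

\end{document}
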